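\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\DeclareMathOperator*{\avg}{avg}

\title{Two-Sided Nearest Neighbors:\\ A short proof of the mean squared error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
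\maketitle

\begin{abstract}
The two-sided nearest neighbor method estimates an entry of a matrix by averaging the observations in similar rows and similar columns. Sadhukhan, Paul and Dwivedi bounded its mean squared error under a H\"older latent factor model with entries missing completely at random. We give a short proof of this bound. Once denominators are cleared, the squared error is a multilinear expression in the averaging matrices. By Birkhoff's theorem it suffices to control it at partial permutation matrices, where a Chernoff bound applies. This treats bias and noise together and needs neither martingales nor sample splitting. The original proof uses three things that its printed statement omits: balanced sub-sampling, logarithmic factors in the distance error, and lower bounds on the neighborhood sizes. We state them explicitly and show by examples that none can simply be dropped.
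\end{abstract}

\section{Introduction}
\label{sec:intro}
In matrix completion one wishes to recover a matrix $\Theta=(\theta_{i,j})\in\mathbb{R}^{n\times m}$ from noisy copies of some of its entries. In a latent factor model,
\begin{equation}
\label{eq:model}
X_{i,j}=\theta_{i,j}+\epsilon_{i,j},\qquad \theta_{i,j}=f(u_i,v_j),
\end{equation}
and $X_{i,j}$ is revealed only when an indicator $A_{i,j}$ equals $1$. The function $f$ and the factors $u_i,v_j$ are unknown. Nearest neighbor methods estimate distances between rows or columns and then average the observations that appear close to the target entry.

\citet{yu} analyzed a method of this kind when the column factors are known, and \citet{dr} studied a doubly robust variant. \citet{spd}, henceforth SPD, treated the two-sided nearest neighbor method (TS-NN) with both sets of factors hidden. Their main theorem (Theorem 1 there) bounds its mean squared error for H\"older $f$. Their proof compares two empirical distances with a population distance, using stopping times and martingales. It then conditions on the neighborhoods, appealing to a sample split, and bounds a noise term and two randomly masked bias terms separately. We know of no other proof. The later work of \citet{awnn} concerns averages over rows only. So do the graphon analyses of \citet{zlz} and \citet{loo}.

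\paragraph{Our contributions}
We prove the bound of SPD by a different route. The main step (Lemma~\ref{lem:moment}) says that one may compute second moments as though the neighborhoods were fixed in advance. The error in doing so has the same order as the error in estimating the distances, which is already a term of the bound. What remains is a variance calculation, a deterministic inequality for the bias, and a count of small denominators. One elementary tail bound proves all three lemmas that we need. The argument covers the estimator with or without sample splitting, gives explicit constants, and removes a factor $\log(14/\delta)$ from the variance term.

Read literally, the statement printed by SPD is false (Proposition~\ref{prop:needed}). We prove it under the conventions that their own proof uses. Section~\ref{sec:compare} lists these.

Several ideas are borrowed. The division of the bias into a row part and a column part is from SPD, and the binomial count of neighbors appears there and in \citet{yu}. Bounding how often a point serves as a neighbor is the first condition in the consistency theorem of \citet{stone}, and degree-constrained neighbor graphs are used by \citet{jwc}. For one-sided averages, \citet{zlz} avoid splitting by expanding a square and bounding the cross terms uniformly over pairs of rows. Lemma~\ref{lem:moment} is a two-sided analogue, with permutations in place of rows. Averaging over permutations goes back to \citet{hoeffding}, and union bounds over row and column assignments are standard in biclustering \citep{gao}. The tail bound is a version of the read-$k$ inequality of \citet{glss}, derived from \citet{finner}.

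\paragraph{Organization}
Sections~\ref{sec:setup} and~\ref{sec:alg} give the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The whole proof of the theorem is in Appendix~\ref{app:main}.

\paragraph{Notations}
Let $[n]=\{1,\dots,n\}$, $\cU=(u_i)_{i\in[n]}$ and $\cV=(v_j)_{j\in[m]}$. A \emph{cell} is an element of $[n]\times[m]$, and $\avg_x$ is the average over all $nm$ cells $x$. We set $0/0=0$ and $a_+=\max\{a,0\}$.

\section{Problem set-up}
\label{sec:setup}
We use model \eqref{eq:model} with the four assumptions of SPD.

\begin{assumption}[H\"older latent function]
\label{as:f}
For some $\lambda\in(0,1]$ and $L>0$, we have $|f(w)-f(w')|\le L\|w-w'\|_\infty^\lambda$ on $[0,1]^{d_1+d_2}$. We write $M>0$ for a bound on $|f|$.
\end{assumption}

\begin{assumption}[Noise]
The $\epsilon_{i,j}$ are independent, centered and sub-Gaussian with variance $\sigma^2$, and are independent of $(\cU,\cV)$. We write $K>0$ for a constant with $\E\exp(\epsilon_{i,j}^2/K^2)\le2$ for all $i,j$. In particular $\sigma\le K$.
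\end{assumption}

\begin{assumption}[Latent factors]
The $u_i$ and $v_j$ are independent and uniform on $[0,1]^{d_1}$ and $[0,1]^{d_2}$, respectively.
\end{assumption}

\begin{assumption}[Missing completely at random]
\label{as:mcar}
The $A_{i,j}$ are independent $\mathrm{Ber}(p)$ variables with $p\in(0,1]$, and are independent of the factors and the noise.
\end{assumption}

\section{Algorithm}
\label{sec:alg}
The squared distance between two rows and its estimate are
\[
d^2_\row(i,i')=\frac1m\sum_{j}(\theta_{i,j}-\theta_{i',j})^2,\qquad
\widehat d^2_\row(i,i')=\frac{\sum_j A_{i,j}A_{i',j}(X_{i,j}-X_{i',j})^2}{\sum_j A_{i,j}A_{i',j}}-2\sigma^2 .
\]
Transposing gives $d^2_\col$ and $\widehat d^2_\col$. SPD introduce a sub-sampling step at the start of their Appendix A. The following definition records what is required of it.

\begin{definition}
A family $(S_i)_{i\in[n]}$ of subsets of $[n]$ is \emph{$\kappa$-balanced of order $s$}, where $s$ is a positive integer, if $s\le|S_i|\le\kappa s$ for all $i$ and every index lies in at most $\kappa s$ of the sets. The same definition applies to families $(T_j)_{j\in[m]}$ of subsets of $[m]$.
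\end{definition}

Given radii $\eta=(\eta_\row,\eta_\col)$, TS-NN$(\eta)$ has three steps.
\begin{enumerate}
\item Form $\cn_\row(i)=\{i':\widehat d^2_\row(i,i')\le\eta_\row^2\}$ and $\cn_\col(j)=\{j':\widehat d^2_\col(j,j')\le\eta_\col^2\}$.
\item Choose $\kappa$-balanced sub-samples $S_i\subseteq\cn_\row(i)$ and $T_j\subseteq\cn_\col(j)$. Call their orders $s$ and $t$.
\item Return
\[
\widehat\theta_{i,j}=\sum_{y\in S_i\times T_j}A_yX_y\Big/\sum_{y\in S_i\times T_j}A_y .
\]
\end{enumerate}
The choice in Step 2 may depend on the data in any way, and nothing need be discarded if the neighborhoods are already balanced. One concrete choice, the \emph{maximal rule}, takes $4$-balanced sub-samples of the largest possible orders. Order $1$ is always possible because $i\in\cn_\row(i)$. Testing order $s$ is a maximum flow problem, in which each row selects $s$ neighbors and is selected at most $4s$ times. The rule requires no knowledge of $\lambda$, $L$, $d_1$ or $d_2$.

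\section{Theoretical guarantees}
\label{sec:theory}
\subsection{The mean squared error bound}
Let $\MSE=\avg_x(\widehat\theta_x-\theta_x)^2$. For $\delta\in(0,1)$ put
\[
\ell=\log\frac{4(n+m)^2}{\delta},\quad D=3(M+K\sqrt\ell),\quad \Delta=8D^2\sqrt\ell,\quad
\zeta_\row=\frac{\Delta}{p\sqrt m},\quad \zeta_\col=\frac{\Delta}{p\sqrt n}.
\]
When $\eta_\row^2>\zeta_\row$ and $\eta_\col^2>\zeta_\col$, the nominal numbers of neighbors are
\[
z_\row=n\min\Big\{1,\frac{\eta_\row^2-\zeta_\row}{L^2}\Big\}^{\frac{d_1}{2\lambda}},\qquad
z_\col=m\min\Big\{1,\frac{\eta_\col^2-\zeta_\col}{L^2}\Big\}^{\frac{d_2}{2\lambda}}.
\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:mcar} hold, and fix $\delta\in(0,1)$ and $\kappa\ge4$.
\begin{enumerate}
\item[(a)] Conditionally on any value of $(\cU,\cV)$, the following holds with probability at least $1-3\delta/4$. For all $\eta$ and all $\kappa$-balanced sub-samples with $pst\ge16\ell$,
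\begin{equation}
\label{eq:a}
\MSE\le16\kappa(\eta_\row^2+\eta_\col^2)+47\kappa^4(\zeta_\row+\zeta_\col)+\frac{4\sigma^2}{pst}.
\end{equation}
\item[(b)] Fix $\eta$ with $\eta_\row^2>\zeta_\row$, $\eta_\col^2>\zeta_\col$ and
\begin{equation}
\label{eq:size}
z_\row\ge12\log(16n/\delta),\qquad z_\col\ge12\log(16m/\delta),\qquad pz_\row z_\col\ge64\ell .
\end{equation}
With probability at least $1-\delta$, the maximal rule has $s\ge z_\row/2$ and $t\ge z_\col/2$, and all $\kappa$-balanced sub-samples with orders this large satisfy
\begin{equation}
\label{eq:b}
\begin{split}
\MSE\le48\kappa^4\Bigg(&\eta_\row^2+\eta_\col^2+\frac{\Delta}{p\sqrt m}+\frac{\Delta}{p\sqrt n}\\
&+\frac{\sigma^2L^{(d_1+d_2)/\lambda}}{pmn\big(\eta_\row^2-\frac{\Delta}{p\sqrt m}\big)^{\frac{d_1}{2\lambda}}\big(\eta_\col^2-\frac{\Delta}{p\sqrt n}\big)^{\frac{d_2}{2\lambda}}}\Bigg).
\end{split}
\end{equation}
More precisely, this holds on the event of part (a) for all $(\cU,\cV)$ outside a set of probability at most $\delta/4$.
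\end{enumerate}
\end{theorem}

Inequality \eqref{eq:b} is the bound of SPD. Appendix~\ref{app:main} contains the proof. Balancing the terms gives the rate of nonparametric regression with known factors.

\begin{corollary}
\label{cor:rate}
Fix $\delta$, $p$ and the model parameters, and let $r=(mn)^{-2\lambda/(2\lambda+d_1+d_2)}$. Suppose that $n,m\to\infty$ with
\[
\min\{nr^{d_1/(2\lambda)},\,mr^{d_2/(2\lambda)}\}/\ell\to\infty
\qquad\text{and}\qquad r\ge2\max\{\zeta_\row,\zeta_\col\}.
\]
Then TS-NN with $\eta_\row^2=\eta_\col^2=r$ and the maximal rule has $\MSE=O(r)$ with probability at least $1-\delta$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Up to logarithms, the first condition is the range of $n$ and $m$ in the corollary of SPD. The second appears, without logarithms, at the end of their Appendix C. Their corollary omits it, but a bound containing $m^{-1/2}+n^{-1/2}$ cannot give the rate $r$ without such a condition.

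\subsection{Relation to the original statement}
\label{sec:compare}
Theorem~\ref{thm:main} makes explicit three features of the proof in Appendix A of SPD.

\paragraph{Sub-sampling}
SPD cap the neighborhoods, and absorb into their constant the ratio $\tau'$ of the cap to the guaranteed size. In bounding their term $\B_1$ they count each row as often as it has neighbors, which treats the sub-sampled relation as symmetric. A symmetric sub-sample with sizes in their range is balanced, with $\kappa$ in the role of $\tau'$. We likewise regard $\kappa$ as a constant.

\paragraph{Distance error}
Their statement has a constant $c$ where \eqref{eq:b} has $\Delta$. In their proof this quantity is of order $(M+\sigma\sqrt\ell)^2\sqrt\ell$, with $\sigma$ serving as the sub-Gaussian constant. This is the order of $\Delta$. Their proof also divides it by $p$ inside the variance term, as we do.

\paragraph{Size conditions}
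Up to constants, \eqref{eq:size} is what makes the failure probabilities small in their neighbor count and in their event $A_3$. Their neighbor count, like ours, uses the randomness of $(\cU,\cV)$.

\medskip
The next proposition, proved in Appendix~\ref{app:examples}, shows that none of the three can simply be deleted. The proof of Theorem~\ref{thm:main} does not use it.

\begin{proposition}
\label{prop:needed}
Let $m=n\to\infty$, $\eta_\row=\eta_\col=\eta$ and $\lambda=1$. There are models, with $M$, $K$, $L$, $d_1$, $d_2$ and $1/p$ bounded by an absolute constant, in which the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] Given any $b>0$: we have $\sigma=0$, the radius $\eta>0$ is fixed, and $\MSE\ge b\eta^2$ if Step 2 is skipped. The same holds if each neighborhood is instead capped at a fixed multiple of $n\eta$ by uniform random sub-sampling.
\item[(b)] Given any $b,b'>0$: we have $d_1=d_2=1$ and $\eta^2=b'/\sqrt n$, the full neighborhoods are $2$-balanced of order proportional to $n$, and using them gives $\MSE\ge b/(3\sqrt n)$.
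\item[(c)] The right side of \eqref{eq:b} tends to zero and \eqref{eq:size} fails, while $\MSE\ge1/3$ for every sub-sample.
\end{enumerate}
\end{proposition}

In (b), the bound with a constant $c$ in place of $\Delta$ and with $b'>c$ would give $\MSE=O(n^{-1/2})$, with a constant independent of $b$. So $\Delta$ must be unbounded. We do not claim that its power of $\ell$ is optimal.

\section{Discussion}
\label{sec:disc}
The proof never uses independence between the neighborhoods and the entries being averaged, so it covers a split sample as well. If a fair coin assigns each observation to Step 1 or Step 3, each half satisfies Assumption~\ref{as:mcar} with parameter $p/2$. Applying Lemma~\ref{lem:dist} to the first half and Lemmas~\ref{lem:moment} and~\ref{lem:thin} to the second gives Theorem~\ref{thm:main} with $p/2$ in place of $p$.

SPD state a separate theorem in which the observation probabilities may depend on the factors. We do not prove it, and it needs a further hypothesis. Take $\sigma=0$ and $f(u,v)=(u-\frac12)_+(v-\frac12)_+$, and hide exactly the cells with $u_i,v_j>\frac12$. About three quarters of the cells are observed, and any two rows or columns have at least about half of their entries observed in common. Yet every observation is zero, so $\MSE\to1/576$ for all radii.

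\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Condition on $(\cU,\cV)$ until the proof of part (b). Put
\[
\gamma=\frac1p\sqrt{\frac{(n+m)\ell}{nm}},\qquad\text{so that}\qquad 8D^2\gamma\le\zeta_\row+\zeta_\col .
\]
Let $E_0$ be the event that $|\epsilon_y|\le K\sqrt\ell$ for all cells $y$. On $E_0$, any two of the numbers $X_y$, $\theta_x$ and $0$ differ by at most $D$. Hence $|\widehat\theta_x-\theta_x|\le D$ for all $x$.

By a \emph{pair} we mean any two $\kappa$-balanced families $(S_i)$ and $(T_j)$, of orders $s$ and $t$, whether or not they consist of neighbors. For cells $x=(i,j)$ and $y=(i',j')$ define
\[
R_{i,i'}=\frac{\one\{i'\in S_i\}}{|S_i|},\qquad C_{j,j'}=\frac{\one\{j'\in T_j\}}{|T_j|},\qquad w_{x,y}=(R\otimes C)_{x,y}=R_{i,i'}C_{j,j'} .
\]
The matrices $R$ and $C$ have row sums $1$ and column sums at most $\kappa$, and $w_{x,y}\le1/(st)$. Set
\[
P_x=\frac1p\sum_yw_{x,y}A_y(X_y-\theta_x),\qquad Q_x=\frac1p\sum_yw_{x,y}A_y,\qquad
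\B=\avg_x\sum_yw_{x,y}(\theta_y-\theta_x)^2 .
\]
Then $\widehat\theta_x-\theta_x=P_x/Q_x$ whenever $Q_x>0$. Let $\beta$ be the fraction of cells with $Q_x<1/2$. On $E_0$,
\begin{equation}
\label{eq:start}
\MSE\le4\avg_xP_x^2+D^2\beta .
\end{equation}
The following lemmas are proved in Sections~\ref{app:dist}--\ref{app:thin}.

\begin{lemma}[Distances]
\label{lem:dist}
With probability at least $1-\delta/2$, the event $E_0$ holds, $|\widehat d^2_\row-d^2_\row|\le\zeta_\row$ for any two distinct rows, and $|\widehat d^2_\col-d^2_\col|\le\zeta_\col$ for any two distinct columns.
\end{lemma}

\begin{lemma}[Second moments]
\label{lem:moment}
Let $\gamma\le1$. With probability at least $1-2e^{-\ell}$, every pair with $pst\ge1$ satisfies
\[
\avg_xP_x^2\le2\B+\frac{\sigma^2}{pst}+6\kappa^4D^2\gamma,\qquad
\avg_x(Q_x-1)^2\le\frac1{pst}+54\kappa^4\gamma .
\]
\end{lemma}

\begin{lemma}[Small denominators]
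\label{lem:thin}
With probability at least $1-e^{-\ell}$, every pair with $pst\ge16\ell$ satisfies $\beta\le48\kappa^3pst\,\gamma^2$.
\end{lemma}

\begin{proof}[Proof of part (a)]
Work on the event of Lemma~\ref{lem:dist}. If $\gamma>1$, then $\MSE\le D^2\le\zeta_\row+\zeta_\col$ and we are done. Otherwise intersect with the events of the other two lemmas. The total failure probability is at most $\delta/2+3e^{-\ell}\le3\delta/4$.

Pass from $\theta_{i,j}$ to $\theta_{i',j'}$ through $\theta_{i',j}$. The rows of $C$ sum to $1$ and the columns of $R$ sum to at most $\kappa$, so
\begin{align*}
\B&\le\frac2n\sum_{i,i'}R_{i,i'}\,d_\row^2(i,i')+\frac{2\kappa}m\sum_{j,j'}C_{j,j'}\,d_\col^2(j,j')\\
&\le2(\eta_\row^2+\zeta_\row)+2\kappa(\eta_\col^2+\zeta_\col).
\end{align*}
Next, $\beta\le220\kappa^4\gamma$. If $pst\le1/\gamma$, this follows from Lemma~\ref{lem:thin}. If $pst>1/\gamma$, it follows from Lemma~\ref{lem:moment} and $\beta\le4\avg_x(Q_x-1)^2$. Now \eqref{eq:start} gives
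\[
\MSE\le8\B+\frac{4\sigma^2}{pst}+244\kappa^4D^2\gamma,
\]
which implies \eqref{eq:a}.
\end{proof}

Below we use the Chernoff bounds \citep{hr} for a sum $N$ of independent Bernoulli variables:
\begin{equation}
\label{eq:chernoff}
\Prob(N\le\tfrac12\E N)\le e^{-\E N/8},\qquad \Prob(N\ge\tfrac32\E N)\le e^{-\E N/12}.
\end{equation}

\begin{proof}[Proof of part (b)]
Write $z_\row=nh^{d_1}$, so that $0<h\le1$ and $L^2h^{2\lambda}\le\eta_\row^2-\zeta_\row$. On the event of Lemma~\ref{lem:dist}, rows with $\|u_i-u_{i'}\|_\infty\le h$ are therefore neighbors. To find a balanced family among them, use the usual reflected box kernel on $[0,1]$,
\[
\psi(u,u')=\tfrac12\big(\one\{|u-u'|<h\}+\one\{u+u'<h\}+\one\{2-u-u'<h\}\big).
\]
It takes values in $[0,1]$, vanishes when $|u-u'|\ge h$, and has $\int_0^1\psi(u,u')\,du'=h$ for every $u$.

Join each two distinct rows $i,i'$ independently with probability $\prod_{k=1}^{d_1}\psi(u_{i,k},u_{i',k})$. Let $S_i$ consist of $i$ and the rows joined to it. Given $u_i$ alone, $|S_i|$ has law $1+\mathrm{Bin}(n-1,h^{d_1})$, with mean in $[z_\row,z_\row+1]$. By \eqref{eq:chernoff} and \eqref{eq:size}, all the sizes lie in $[z_\row/2,2z_\row]$, except with probability at most $2ne^{-z_\row/12}\le\delta/8$. The relation is symmetric, so the family is then $4$-balanced of order $\lceil z_\row/2\rceil$. Thus such a family exists for all $\cU$ outside a set of probability at most $\delta/8$. The same holds for columns, which proves the claim about the maximal rule.

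If $s\ge z_\row/2$ and $t\ge z_\col/2$, then $pst\ge16\ell$ and \eqref{eq:a} applies. When $z_\row<n$ and $z_\col<m$, its last term is at most $16\sigma^2/(pz_\row z_\col)$, which is $16$ times the last fraction in \eqref{eq:b}. Otherwise that term is at most $8\sigma^2/(p\min\{n,m\})\le\zeta_\row+\zeta_\col$. In both cases \eqref{eq:b} follows.
\end{proof}

\subsection{Tools}
We use two classical results. A \emph{partial permutation matrix} is a square $0$--$1$ matrix with at most one $1$ in each row and each column.

\begin{result}[\citealp{birkhoff,mirsky}]
\label{res:birkhoff}
A nonnegative square matrix whose row and column sums are at most $1$ is a convex combination of partial permutation matrices.
\end{result}

For $k\ge1$, a finite family of functions of independent random variables is \emph{read-$k$} if each variable is an argument of at most $k$ of the functions. For us the variables are the $(A_y,\epsilon_y)$.

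\begin{result}[Generalized H\"older inequality, \citealp{finner}]
\label{res:finner}
A nonnegative read-$k$ family $(F_a)$ satisfies $\E\prod_aF_a^{1/k}\le\prod_a(\E F_a)^{1/k}$.
\end{result}

Let $(Y_a)$ be read-$k$ with $\E e^{|Y_a|}-1\le V_a$, and let $0<g\le1$. The exponential series gives $\E e^{gY_a}\le\exp(g\E Y_a+g^2V_a)$. Apply Result~\ref{res:finner} to $F_a=e^{gY_a}$ and use Markov's inequality. For every $\nu>0$ we obtain
\begin{equation}
\label{eq:tail}
\Prob\Big(\sum_a(Y_a-\E Y_a-gV_a)>\frac{k\nu}{g}\Big)\le e^{-\nu}.
\end{equation}

We also note that
\begin{equation}
\label{eq:xi}
\E e^{\xi^2}\le2\qquad\text{for }\xi=(X_y-\theta_x)/D\ \text{ and for }\ \xi=(X_y-X_{y'})/D.
\end{equation}
Indeed, $|\xi|\le(2M+|\epsilon_y|+|\epsilon_{y'}|)/(3M+2K)$. This is a convex combination of $2/3$, $|\epsilon_y|/K$ and $|\epsilon_{y'}|/K$, and $u\mapsto e^{u^2}$ is convex.

\subsection{Proof of Lemma~\ref{lem:dist}}
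\label{app:dist}
By Markov's inequality, $E_0$ fails with probability at most $2nme^{-\ell}\le\delta/8$. Fix $i\ne i'$ and put $\mu=d_\row^2(i,i')+2\sigma^2\in[0,D^2]$. On $E_0$ we also have $\widehat d_\row^2(i,i')+2\sigma^2\in[0,D^2]$. This settles the case $p^2m<8\ell$, in which $\zeta_\row\ge D^2$.

Otherwise let $g=\sqrt{\ell/(p^2m)}\le1$ and
\[
Y_j=A_{i,j}A_{i',j}\big((X_{i,j}-X_{i',j})^2-\mu\big)/D^2 .
\]
These variables are independent and their means sum to zero. For $u,u'\ge0$ we have $e^{|u-u'|}-1\le(e^u-1)+(e^{u'}-1)$, so \eqref{eq:xi} gives $\E e^{|Y_j|}-1\le3p^2$. Apply \eqref{eq:tail} to $\pm Y_j$ with $\nu=\ell$, and apply \eqref{eq:chernoff} to the number of common observations. Except with probability $3e^{-\ell}$,
\[
\Big|\sum_jY_j\Big|\le3gp^2m+\frac{\ell}{g}=4gp^2m,\qquad \sum_jA_{i,j}A_{i',j}\ge\frac{p^2m}2 .
\]
Dividing gives $|\widehat d_\row^2-d_\row^2|\le8gD^2=\zeta_\row$. Columns are treated in the same way. The union bound costs at most $\frac32(n^2+m^2)e^{-\ell}\le3\delta/8$. \qed

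\subsection{Proof of Lemma~\ref{lem:moment}}
Let $Z_{x,y}$ be either of the arrays $A_y(X_y-\theta_x)/D$ and $(A_y-p)/3$. In both cases
\[
\E e^{|Z_{x,y}Z_{x,y'}|}-1\le V_{y,y'}:=p^2+p\,\one\{y=y'\}.
\]
For the first array, use \eqref{eq:xi} and $e^{|\xi\xi'|}\le(e^{\xi^2}+e^{\xi'^2})/2$. For the second, use $e^u-1\le2u$ on $[0,1]$, together with $\E|Z_{x,y}|\le2p/3$ and $\E Z_{x,y}^2\le p/9$.

For $n\times n$ matrices $G,G'$ and $m\times m$ matrices $H,H'$, define
\[
\Phi(G,H,G',H')=\sum_{x,y,y'}(G\otimes H)_{x,y}(G'\otimes H')_{x,y'}\big(Z_{x,y}Z_{x,y'}-\E[Z_{x,y}Z_{x,y'}]-\gamma V_{y,y'}\big).
\]
Suppose all four arguments are partial permutation matrices. Then so are $G\otimes H$ and $G'\otimes H'$. Each $x$ contributes at most one term, and each cell occurs at most once as $y$ and at most once as $y'$. The terms are therefore read-$2$. By \eqref{eq:tail} with $g=\gamma$ and $\nu=2(n+m)\ell$,
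\begin{equation}
\label{eq:vertex}
\Phi\le4(n+m)\ell/\gamma=4\gamma p^2nm,
\end{equation}
except with probability $e^{-2(n+m)\ell}$. There are at most $(n+1)^{2n}(m+1)^{2m}\le e^{(n+m)\ell}$ such quadruples. So \eqref{eq:vertex} holds for all of them with probability at least $1-e^{-\ell}$.

The function $\Phi$ is linear in each argument, and Result~\ref{res:birkhoff} applies to $R/\kappa$ and $C/\kappa$. On this event, every pair thus has $\Phi(R,C,R,C)\le4\kappa^4\gamma p^2nm$. Distinct cells are independent, $w_{x,y}\le1/(st)$, and $\sum_{y,y'}w_{x,y}w_{x,y'}V_{y,y'}\le p^2+p/(st)\le2p^2$. Hence
\[
\avg_x\Big(\sum_yw_{x,y}Z_{x,y}\Big)^2\le\avg_x\Big[\Big(\sum_yw_{x,y}\E Z_{x,y}\Big)^2+\frac1{st}\sum_yw_{x,y}\E Z_{x,y}^2\Big]+6\kappa^4\gamma p^2 .
\]
For the first array, $\E Z_{x,y}=p(\theta_y-\theta_x)/D$ and $\E Z_{x,y}^2=p\big((\theta_y-\theta_x)^2+\sigma^2\big)/D^2$. Multiplying by $D^2/p^2$ and using Jensen's inequality gives
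\[
\avg_xP_x^2\le\B+\frac{\B+\sigma^2}{pst}+6\kappa^4D^2\gamma,
\]
which implies the first claim. The second array is centered, and multiplying by $9/p^2$ gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:thin}}
\label{app:thin}
Fix a pair, and let $q=pst/16\ge\ell$ and $Y_x=q\,\one\{Q_x<1/2\}$. By balance, this family is read-$\kappa^2st$. By \eqref{eq:chernoff}, $\Prob(Q_x<1/2)\le e^{-2q}$, so $\E Y_x+(\E e^{Y_x}-1)\le2e^{-q}\le1/(nm)$. Apply \eqref{eq:tail} with $g=1$ and $\nu=2\kappa(sn+tm)\ell$. Except with probability $e^{-\nu}$,
\[
q\beta nm\le1+\kappa^2st\,\nu\le3\kappa^3(st)^2(n+m)\ell=3\kappa^3(pst)^2\gamma^2nm,
\]
which is the required inequality. There are at most $n^{\kappa sn}m^{\kappa tm}\le e^{\nu/2}$ pairs of orders $s,t$, and at most $nm\le e^\ell$ choices of the orders. Since $\nu/2\ge2\ell$, the total failure probability is at most $e^{-\ell}$. \qed

\begin{remark}
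Lemma~\ref{lem:thin} and the second claim of Lemma~\ref{lem:moment} are needed only because we let the neighborhoods depend on the indicators used in Step 3. If the two are independent, as the proof of SPD takes them to be, then \eqref{eq:chernoff} and a union bound over cells give $\beta=0$ with probability at least $1-e^{-\ell}$.
\end{remark}

\section{Proof of Corollary~\ref{cor:rate}}
\label{app:cor}
Both $\eta_\row^2-\zeta_\row$ and $\eta_\col^2-\zeta_\col$ lie in $[r/2,r]$. Hence $z_\row$ and $z_\col$ have orders $nr^{d_1/(2\lambda)}$ and $mr^{d_2/(2\lambda)}$, and their product has order $1/r$. So \eqref{eq:size} holds eventually, and every term of \eqref{eq:b} is $O(r)$. \qed

\section{Proof of Proposition~\ref{prop:needed}}
\label{app:examples}
In parts (a) and (b), take $d_1=d_2=1$ and $p=1$. For $0<a<1$ let $\phi_u(v)=\cos\big((1+u)(1+v)/a\big)$. The product formula for cosines gives, in $L^2[0,1]$,
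\begin{equation}
\label{eq:orth}
\big|\|\phi_u\|^2-\tfrac12\big|\le a,\qquad |\langle\phi_u,\phi_{u'}\rangle|\le a+\frac a{|u-u'|}.
\end{equation}
Statements about random quantities below hold with probability tending to one.

\paragraph{Part (a)}
Let $\sigma=0$, $\eta^2=3a^2/4$, $\alpha=a^{3/4}$, $\chi(u)=\min\{1,(u-\alpha)_+/a\}$ and
\[
f(u,v)=a\chi(u)\chi(v)\phi_u(v)+(\alpha-u)_+(\alpha-v)_+/\alpha .
\]
This function is symmetric and $8$-Lipschitz, and $|f|\le\alpha$. We let $n\to\infty$ first, and $o(\cdot)$ refers to the subsequent limit $a\to0$. By Hoeffding's inequality, $\widehat d^2_\row(i,i')-\|f(u_i,\cdot)-f(u_{i'},\cdot)\|^2$ tends to zero uniformly as $n\to\infty$.

For $u\ge\alpha+a$ we have $\|f(u,\cdot)-a\phi_u\|=o(a)$. For $u'\le\alpha$ we have $\|f(u',\cdot)\|\le\alpha^{3/2}=o(a)$. So \eqref{eq:orth} gives, uniformly in $u\ge\alpha+a$,
\[
\|f(u,\cdot)-f(u',\cdot)\|^2=
\begin{cases}
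(\frac12+o(1))a^2&\text{if }u'\le\alpha,\\
(1+o(1))a^2&\text{if }u'\ge\alpha+a\text{ and }|u-u'|\ge a^{7/8}.
\end{cases}
\]
Thus the neighborhood of a row with $u_i\ge\alpha+a$ contains every row with factor in $[0,\alpha]$. Its other members have factors in a set of length at most $a+2a^{7/8}=o(\alpha)$. The same holds for columns.

The mean of $f$ on $[0,\alpha]^2$ is $\alpha/4$. Hence $\widehat\theta_{i,j}=(\frac14+o(1))\alpha$ whenever $u_i,v_j\ge\alpha+a$, while $|\theta_{i,j}|\le a=o(\alpha)$. For small $a$ we get $\MSE\ge\alpha^2/20=\eta^2/(15\sqrt a)\ge b\eta^2$. Uniform sub-samples of size proportional to $n$ have the same limiting averages, so the conclusion holds for them too.

\paragraph{Part (b)}
Let the noise variables be uniform signs, and take $f(u,v)=a\phi_u(v)$ with $a^2=b/\sqrt n$. This function is $4$-Lipschitz. Expand the square in $\widehat d^2_\row$. By Hoeffding's inequality, the term mixing signal and noise is uniformly $O(a\sqrt{\log n/n})$. By the same inequality and \eqref{eq:orth}, uniformly over rows with $|u_i-u_{i'}|\ge\sqrt a$,
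\[
\sqrt n\,\widehat d^2_\row(i,i')=b-\frac2{\sqrt n}\sum_j\epsilon_{i,j}\epsilon_{i',j}+o(1).
\]
For each $i$ this excludes only $o(n)$ rows. Given the noise in row $i$, the sums for $i'\ne i$ are independent sums of $n$ uniform signs. The central limit theorem and Hoeffding's inequality show that $|\cn_\row(i)|/n\to\Prob(b-2N\le b')>0$ uniformly in $i$, where $N$ is standard normal. The neighbor relation is symmetric, so the neighborhoods are $2$-balanced. The same holds for columns.

For every rectangle $S\times T$, the Cauchy--Schwarz inequality, Hoeffding's inequality and \eqref{eq:orth} give
\[
\Big(\sum_{y\in S\times T}\theta_y\Big)^2\le n\sum_{i,i'}\Big|\sum_j\theta_{i,j}\theta_{i',j}\Big|=o(a^2n^4).
\]
A union bound over the $4^n$ rectangles gives $|\sum_{y\in S\times T}\epsilon_y|\le2n^{3/2}=o(an^2)$ for all of them. So $\max_x|\widehat\theta_x|=o(a)$. Since $\avg_x\theta_x^2=(\frac12+o(1))a^2$, we conclude that $\MSE=(\frac12+o(1))b/\sqrt n$.

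\paragraph{Part (c)}
Take $\sigma=0$, $p=1/2$, $d_1=d_2=5$, $f(u,v)=1+\langle u,v\rangle$ and $\eta^2=n^{-9/20}$. Then $\zeta_\row=\zeta_\col=o(\eta^2)$, even with $\delta=1/n$. The right side of \eqref{eq:b} tends to zero, and so do $z_\row$ and $z_\col$.

Since $\E v_jv_j^\top\succeq I/12$, we have $d_\row^2(i,i')\ge\|u_i-u_{i'}\|_2^2/13$ for all $i,i'$. By Lemma~\ref{lem:dist}, neighboring rows have factors within distance $O(\eta)$. The expected number of other factors this close to $u_i$ is $O(n\eta^5)=O(n^{-1/8})$, and likewise for columns. So for all but $o(n^2)$ cells $(i,j)$, the rectangle $\cn_\row(i)\times\cn_\col(j)$ is the cell itself. A fraction $\frac12-o(1)$ of these cells are unobserved, and there $\widehat\theta_{i,j}=0/0=0$ while $\theta_{i,j}\ge1$. \qed

\end{document}
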